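# Local Asymptotics and Confidence Intervals for Regression Splines with Cross-Validated Free Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the local limit distribution of the least squares spline of order $m$ whose knots, in number and in position, minimize generalized cross-validation. The search runs over all knot sequences with a bounded ratio of adjacent spacings and a minimal spacing $\delta_n\gg(\log n)/n$. The errors are sub-Gaussian and the design has a continuous positive density. At an interior point where the $m$th derivative of the regression function is continuous and nonzero, the estimation error converges at the rate $n^{-m/(2m+1)}$ to a stationary process, the unique ground state of a random energy on the line. This holds for every cost per knot if $\delta_n$ is a multiple of $n^{-1/(2m+1)}$, and for every sufficiently large constant cost if $\delta_n$ is of smaller order. In the second case the absolute $t$-statistic is asymptotically pivotal. In both cases we obtain asymptotically exact pointwise confidence intervals centered at the selected spline, without undersmoothing, bias correction or sample splitting.

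*AMS subject classifications.* Primary 62G08; secondary 62G15, 62G20.

*Key words and phrases.* Regression splines, free knots, generalized cross-validation, ground state, asymptotic pivot, confidence interval.

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is observed with noise,

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the errors have mean $0$ and variance $\sigma^2>0$. We wish to estimate $f(x)$ by a spline whose knots are selected from these observations, and to attach a confidence interval to the estimate.

Let $\underline t=\{0=t_0<\dots<t_{k+1}=1\}$. A spline of order $m\ge1$ with these knots is a polynomial of degree less than $m$ on each $[t_j,t_{j+1})$ and, if $m\ge2$, has $m-2$ continuous derivatives. Write $\mathrm{RSS}(\underline t)$ for the residual sum of squares of the least squares fit by such splines. Fix $M>1$ and a minimal spacing $\delta_n$. Let $\mathcal T_n$ consist of all knot sequences, with any $k\ge0$, whose spacings $\ell_j=t_{j+1}-t_j$ satisfy

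$$\ell_j\ge\delta_n,\qquad M^{-1}\le\ell_{j+1}/\ell_j\le M.\tag{2}$$

Only adjacent spacings are compared, so the density of knots may vary greatly over $[0,1]$. The estimator $\hat f$ is the least squares spline on a sequence $\hat{\underline t}\in\mathcal T_n$ that minimizes

$$\mathrm{GCV}(\underline t)=\frac{n^{-1}\mathrm{RSS}(\underline t)}{\{1-(m+dk)/n\}^2}.\tag{3}$$

Here $d>0$ is the cost of a knot. The choice $d=1$ is the criterion of Craven and Wahba (1979), and larger costs are used by Friedman and Silverman (1989) and Friedman (1991). We denote the minimum of (3) by $\hat\sigma^2$.

For nonrandom knots the local theory is well developed. Zhou, Shen and Wolfe (1998) identified the bias as a rescaled Bernoulli polynomial and proved asymptotic normality. Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Cattaneo, Farrell and Feng (2020) weakened the conditions and treated several covariates. The last of these papers accommodates data-dependent partitions through sample splitting. Kang (2021) accounts for a search over the number of terms by enlarging the critical value, under undersmoothing. In applications the positions of the knots are often selected as well. Zhou, Shen and Wolfe selected them by GCV in their simulations, which their theorems do not cover.

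For least squares with free knots, global rates are given by Barron, Birgé and Massart (1999), Stone and Huang (2002), Boysen et al. (2009) and Shen, Han and Han (2022). Mao and Zhao (2003) and Banerjee and McKeague (2007) study inference with a fixed number of knots. Pointwise limits with a growing number of data-driven knots have been studied for estimators defined by convex programs. Examples are convex regression [Groeneboom, Jongbloed and Wellner (2001)] and total variation penalties [Mammen and van de Geer (1997); see also arXiv:2612.47023]. Closest in spirit to our intervals are those of Deng, Han and Sen (2023), who obtain a pivot in convex regression by standardizing with the length of the fitted linear piece. We know of no earlier limit law at the optimal rate for least squares splines whose knots are both freely placed and growing in number.

At that rate the bias, the noise and the gain from moving a knot all have the same order. The knots therefore remain random in the limit, and they depend on the same errors as the fit. Since the problem is not convex and neighboring knots constrain each other, it is not even evident that the fit at $x$ is determined by the data near $x$. We prove that asymptotically it is, under the conditions of Section 3, at interior points with $f^{(m)}(x)\neq0$. When $\delta_n=o(n^{-1/(2m+1)})$ and $d$ exceeds a constant, the limit law of the usual absolute $t$-statistic depends only on $m$, $M$ and $d$. One critical value then accounts for both the smoothing bias and the search.

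Section 2 introduces the limiting spline. Section 3 gives the asymptotic distribution of $\hat f$, and Section 4 the confidence intervals. The proofs are collected in Section 5.

## 2. The limiting spline

Fix $\lambda>0$ and $\delta\ge0$. Consider increasing sequences $(t_j)_{j\in\mathbb Z}$ with $t_j\to\pm\infty$ as $j\to\pm\infty$. The intervals $I_j=[t_j,t_{j+1})$ are called *cells*. Their lengths $\ell_j$ must satisfy (2) with $\delta$ in place of $\delta_n$. A cell is *slack* if all the inequalities that involve its length are strict.

A *configuration* $X$ is such a sequence together with a spline $s$ of order $m$ on it. Its *error* is $e(u)=s(u)-u^m/m!$. For a continuous path $w$ and a bounded interval $J$, define the energy

$$H_w(X;J)=\int_Je^2\,du-2\int_Je\,dw+\lambda\,\#\{j:t_j\in J\},\tag{4}$$

where the second integral is computed by parts on each cell. To translate a configuration is to translate its knots and its error. This gives a configuration, because $(u+\tau)^m-u^m$ has degree less than $m$.

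A *local modification* of $X$ is a configuration obtained by replacing the knots strictly between two knots $t_a<t_b$ by finitely many others, and changing $s$ on a bounded interval. We require the first and last of the new cells to be slack. This technical requirement lets minimality pass to limits. We call $X$ a *ground state* for $w$ if:

1. $H_w(X;J)\le H_w(X';J)$ for every local modification $X'$ and every bounded interval $J$ outside which $X$ and $X'$ agree;
2. the sum of $1+\int_{I_j}e^2$ over the cells that meet $[-r,r]$ is $O(r)$ as $r\to\infty$.

Let $W$ be a two-sided standard Brownian motion.

**THEOREM 2.1 (Existence and uniqueness).** *There is a constant $\lambda_0=\lambda_0(m,M)$ with the following property. Suppose that $\delta>0$, or that $\delta=0$ and $\lambda\ge\lambda_0$. Then almost surely $W$ has exactly one ground state. It is a measurable function of $W$ that commutes with translations, and hence is stationary and ergodic. Almost surely $s^{(m-1)}$ jumps at every knot, and the cell lengths form a dense subset of $[\delta,\infty)$.*

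For this ground state put

$$V(u)=\sup\Big\{S(u)^2:\ S\text{ is a spline of order }m\text{ on }(t_j),\ \int S^2\le1\Big\},\qquad T=\frac{e(0)}{\sqrt{V(0)}}.\tag{5}$$

The function $V$ is the variance that the fit would have if the knots were nonrandom.

## 3. Asymptotic distribution

We use the following conditions.

**(C1)** The errors are i.i.d., and $E\exp(a\varepsilon_i)\le\exp(\kappa\sigma^2a^2/2)$ for some $\kappa\ge1$ and all real $a$.

**(C2)** $\delta_n\to0$ and $n\delta_n/\log n\to\infty$. The design is nonrandom with empirical distribution $Q_n$. There is a distribution $Q$ on $[0,1]$ with a continuous positive density $q$ such that, for every $a>0$,

$$\sup\big\{|Q_n(I)/Q(I)-1|:\ I\subset[0,1]\text{ an interval},\ |I|\ge a\delta_n\big\}\to0.\tag{6}$$

**(C3)** $f$ is bounded and Riemann integrable on $[0,1]$. It has $m$ continuous derivatives in a neighborhood of the point $x\in(0,1)$, and $f^{(m)}(x)\ne0$.

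Condition (6) holds for $x_i=Q^{-1}(i/n)$. By Bernstein's inequality it also holds almost surely for a sample from $Q$. Random designs independent of the errors are thus covered by conditioning.

We consider two regimes. In the first, $d_0=d_0(m,M,\kappa)$ is the constant defined after Lemma 5.2.

**(A)** $\delta_nn^{1/(2m+1)}\to0$ and $d\ge d_0$.

**(B)** $\delta_n=Dn^{-1/(2m+1)}$ for some $D>0$, and $d>0$ is arbitrary.

The natural scale at $x$ is

$$h=h_n(x)=\left(\frac{\sigma^2}{n\,q(x)f^{(m)}(x)^2}\right)^{1/(2m+1)}.\tag{7}$$

Put $\delta=\lim\delta_n/h$. Thus $\delta=0$ under (A), and $\delta=D\{q(x)f^{(m)}(x)^2/\sigma^2\}^{1/(2m+1)}$ under (B). With $\mathbf N$ the vector of B-splines on the selected knots, the usual standard error and $t$-statistic are given by

$$\mathrm{se}(x)^2=\hat\sigma^2\,\mathbf N(x)'\Big(\sum_{i=1}^n\mathbf N(x_i)\mathbf N(x_i)'\Big)^{-1}\mathbf N(x),\qquad T_n(x)=\frac{\hat f(x)-f(x)}{\mathrm{se}(x)}.\tag{8}$$

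**THEOREM 3.1 (Local limit law).** *Assume (C1)–(C3) and either (A) or (B). Then the rescaled knots $\{(\hat t_j-x)/h\}$ and the process*

$$u\mapsto\frac{\hat f(x+hu)-f(x+hu)}{f^{(m)}(x)\,h^m}$$

*converge jointly in distribution to the knots and the error of the ground state with parameters $\lambda=2d$ and $\delta$. The knots converge as a point process. The process converges in finite-dimensional distributions, and in $C[-L,L]$ for every $L$ if $m\ge2$. Jointly with these,*

$$T_n(x)\to_d\operatorname{sgn}\big(f^{(m)}(x)\big)\,T.$$

*The limits at finitely many distinct points satisfying (C3) are independent.*

**REMARK 1.** Under (A), the error and the knot spacing at $x$ have exact orders $|f^{(m)}(x)|h^m$ and $h$, with limit laws that do not involve $f$, $q$ or $\sigma$ apart from a sign. Up to a constant, $h$ is the spacing of the asymptotically optimal placement of Agarwal and Studden (1980). The estimator finds this spacing at each point with no logarithmic loss, even if $f$ has jumps elsewhere. That a structured family of models can avoid a logarithmic penalty is known for global losses; see Birgé and Massart (2000).

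**REMARK 2.** By the last assertion of Theorem 2.1, the ratio of the largest selected spacing to the smallest tends to infinity in probability. The selected knots therefore violate condition (3) of Zhou, Shen and Wolfe (1998).

## 4. Confidence intervals

Let $c_\alpha(\delta)$ be the smallest $(1-\alpha)$-quantile of $|T|$. Besides $\alpha$ and $\delta$, it depends only on $m$, $M$ and $d$.

**THEOREM 4.1 (Confidence interval).** *Assume (C1)–(C3), and let $0<\alpha<1$.*

(a) *Under (A), the interval*

$$\hat f(x)\pm c_\alpha(0)\,\mathrm{se}(x)$$

*covers $f(x)$ with probability tending to $1-\alpha$. The convergence is uniform over every compact subset of $C^m[0,1]$ on which $f^{(m)}(x)$ does not vanish.*

(b) *Under (B), the interval $\hat f(x)\pm c_\alpha(\hat\delta)\,\mathrm{se}(x)$ covers $f(x)$ with probability tending to $1-\alpha$, for any positive consistent estimator $\hat\delta$ of $\delta$.*

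*In both cases $n^{m/(2m+1)}\mathrm{se}(x)$ converges in distribution to a positive finite limit.*

In general the normal quantile cannot replace $c_\alpha$.

**THEOREM 4.2 (Coverage of the normal interval).** *Under (C1)–(C3) and (A), for every $z>0$,*

$$\lim_{n\to\infty}P\big(|T_n(x)|\le z\big)\le C\,(z^2/d)^{1/(4m+1)},$$

*where $C$ depends only on $m$ and $M$.*

**REMARK 3.** By Theorem 3.1, the law of $|T|$ can be approximated by simulating the estimator in one reference model, such as $f(z)=z^m/m!$ with equally spaced design points and standard normal errors. Part (b) requires consistent estimates of $q(x)$ and $f^{(m)}(x)$, but no rate for them.

**REMARK 4.** The results concern the exact minimizer of (3), not a stepwise search for it. We have not determined the smallest possible $d_0$, and we do not treat simultaneous bands or points where $f^{(m)}(x)=0$. The uniformity in part (a) is over a restricted class, so it does not conflict with the lower bounds of Low (1997).

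## 5. Proofs of theorems

Lemmas 5.1–5.5 establish local compactness of minimizers. Lemmas 5.6–5.9 prove uniqueness of the ground state. The theorems then follow by rescaling.

Several ideas come from other fields. Lemma 5.2 is a counting argument of the kind used for greedy lattice animals [Cox, Gandolfi, Griffin and Kesten (1993)]. Lemma 5.4 uses the iteration over scales familiar from regularity theory [Giaquinta (1983)]. The plan of Lemmas 5.6–5.9 is to use rare stretches of noise that force all minimizers together, and then to break ties by a perturbation. It is adapted from work on the randomly forced Burgers equation by E, Khanin, Mazel and Sinai (2000) and Iturriaga and Khanin (2003).

Fix any $\ell_*>\delta$. Write $B_r=[-r,r]$. The radii $r,r_0,R$ are always powers of $2$ and at least $1$.

We treat the regression problem and the limit problem together. A *local problem* consists of a radius $r_0$, a minimal spacing $\delta'$, a penalty $\lambda'\in[3\lambda/4,2\lambda]$, a function $g$, a measure $\nu$ and a noise $w$. The noise is a continuous path or the distribution function of a finite signed measure, and $w(I)$ is its increment over $I$. We require $\delta'=\delta$ if $\delta>0$, and $0\le\delta'<\ell_*$ if $\delta=0$. On $B=B_{4r_0}$ we require that $g^{(m)}$ be continuous and that

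$$\tfrac12\le g^{(m)}\le2,\qquad\tfrac12|I|\le\nu(I)\le2|I|\quad\text{for intervals }I\subset B\text{ with }|I|\ge\frac{\delta'}{2m+1}.\tag{9}$$

Configurations are defined as in Section 2, on an interval containing $B$, with minimal spacing $\delta'$ and error $e=s-g$. The energy $H$ is (4) with $d\nu$ and $\lambda'$ in place of $du$ and $\lambda$. A configuration is *minimal* if no local modification within $B_{r_0}$ lowers its energy. The limit problem is a local problem for every $r_0$.

Let $N_j$ be the B-spline supported on $[t_j,t_{j+m}]$, normalized so that $\sum N_j=1$. Let $\gamma_j$ be the coefficient of $N_j$ in the expansion of the Taylor polynomial of degree $m-1$ of $g$ at $t_j$, as in de Boor and Fix (1973). Write $s=\sum(\gamma_j+\theta_j)N_j$, and identify $X$ with the sequence $(t_j,\theta_j)$. Then

$$e=\Big(\sum\gamma_jN_j-g\Big)+\sum\theta_jN_j.\tag{10}$$

The first term is unchanged when a polynomial of degree less than $m$ is added to $g$. Hence $e$ on $I_j$ is determined by, and depends continuously on, the function $g^{(m)}$, the knots $t_{j-m+1},\dots,t_{j+m}$ and the coefficients $\theta_{j-m+1},\dots,\theta_j$. In the limit problem, translations leave the $\theta_j$ unchanged.

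Define

$$\mathcal E_j=1+\int_{I_j}e^2\,d\nu,\qquad S_j=\ell_j^{2m+1}+\ell_j\sum_{i=j-m+1}^j\theta_i^2,\qquad Z(I)=|I|^{-1/2}\sup_{J\subset I}|w(J)|,$$

where the supremum is over subintervals. Let $\mathcal E(J)$ be the sum of $\mathcal E_j$ over the cells that meet $J$, and let $\mathcal E(r)=\mathcal E(B_r)$.

**LEMMA 5.1.** *There are constants $C,C_1\ge1$, depending only on $m$ and $M$, such that whenever $t_{j-m+1},\dots,t_{j+m}\in B$,*

$$C^{-1}S_j\le\int_{I_j}e^2\,d\nu\le CS_j,\tag{11}$$

$$2\Big|\int_{I_j}e\,dw\Big|\le\frac12\int_{I_j}e^2\,d\nu+C_1Z(I_j)^2.\tag{12}$$

*Moreover, if $I\subset B$ is a subinterval of any cell and $|I|\ge\delta'$, then*

$$\int_Ie^2\,d\nu\ge C^{-1}|I|^{2m+1}.\tag{13}$$

PROOF. Divide $I$ into $2m+1$ equal parts. By (9), the $m+1$ odd-numbered parts contain points $z_0,\dots,z_m$ with $e(z_i)^2\le C|I|^{-1}\int_Ie^2d\nu$. The $m$th divided difference of $e$ at these points equals $-g^{(m)}(\xi)/m!$ for some $\xi$. Thus $|I|^m\le C\max_i|e(z_i)|$, which gives (13).

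After $I_j$ is rescaled to $[0,1)$, the neighboring knots range over a compact set of distinct points. The $m$ B-splines that do not vanish on $I_j$ form a basis of the polynomials of degree less than $m$. For such polynomials the following norms are therefore uniformly equivalent: the largest B-spline coefficient, the $C^1$ norm on the rescaled cell, and the largest value at $z_0,\dots,z_m$ (taking $I=I_j$).

By Taylor's theorem, the first term $p$ in (10) then satisfies $|p|+\ell_j|p'|\le C\ell_j^m$ on $I_j$. Consequently

$$\ell_j\sup_{I_j}\big(|e|+\ell_j|e'|\big)^2\le CS_j,$$

which yields the upper bound in (11). Also $|\theta_i|\le C\max_l|e(z_l)|+C\ell_j^m$ for $j-m<i\le j$. With (13), this gives the lower bound.

Integration by parts gives $|\int_{I_j}e\,dw|\le CS_j^{1/2}Z(I_j)$, and (12) follows from (11). □

A *chain* is a finite sequence of adjacent half-open intervals $I_1,\dots,I_k$, of total length at least $1$, whose lengths satisfy (2) with $\delta'$ in place of $\delta_n$. The next lemma shows that the search gains only a bounded amount per knot.

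**LEMMA 5.2.** *Suppose that $w$ is random with independent increments and $E\exp(aw(I))\le\exp(\kappa\nu(I)a^2/2)$ for all $a$ and $I$. There are constants $C_0\ge1$ and $c_0>0$, depending only on $M$ and $\kappa$, with the following property. For each $r\le r_0$, with probability at least $1-re^{-c_0r}$, every chain in $B_r$ satisfies*

$$\sum_{j=1}^kZ(I_j)^2\le C_0k+r.\tag{14}$$

PROOF. For an interval $I$, choose the integer $p$ with $2^p\le|I|/M<2^{p+1}$. Let $I^*=[a2^p,b2^p)$ be the smallest interval of this form, with $a,b\in\mathbb Z$, that contains $I$. Call $(p,a,b)$ the label of $I$.

Since $|I^*|\le3|I|$, we have $Z(I)^2\le3Z(I^*)^2$. In a chain, $I_j^*$ extends beyond $I_j$ by less than the length of either neighbor. So the $I_j^*$ with $j$ in one residue class modulo $3$ are disjoint. All of them lie in $B$.

Doob's inequality and (9) give $P(Z(I^*)>z)\le2\exp(-z^2/(16\kappa))$. Hence $E\exp(Z(I^*)^2/(32\kappa))\le3$. By independence within the classes and Hölder's inequality across them,

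$$E\exp\Big(\frac1{96\kappa}\sum_{j=1}^kZ(I_j^*)^2\Big)\le3^{k/3}.$$

The first interval of a chain has length between $M^{-k}/k$ and $2r$, so it has at most $CrkM^k$ possible labels. Each label leaves a bounded number of possibilities for the next. There are thus at most $rC^k$ sequences of labels, with $C$ depending only on $M$. By Markov's inequality, (14) fails with probability at most

$$\sum_{k\ge1}rC^k3^{k/3}\exp\big(-(C_0k+r)/(288\kappa)\big).$$

The lemma follows on taking $C_0$ large. □

Take $C_0$ nondecreasing in $\kappa$, and set $d_0=8C_0C_1$. The constant $\lambda_0$ of Theorem 2.1 is $16C_0C_1$ with $\kappa=1$. From now on, either $\delta>0$ or $\lambda\ge16C_0C_1$.

We say that a noise satisfies $\mathcal N(R,\Gamma)$ if

$$\sum_{j=1}^kZ(I_j)^2\le8C_0k+\Gamma r\qquad\text{for all chains in }B_r\text{ and all }R\le r\le r_0.\tag{15}$$

If $\delta=0$, then $8C_0C_1k\le\lambda k/2$. If $\delta>0$, then $k\le2r/\delta$. In either case (12) and (15) imply

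$$C^{-1}\mathcal E(J)-Cr\le H(X;J)\le C\mathcal E(J)+Cr\tag{16}$$

whenever $R\le r\le r_0$ and $J\subset B_r$ is a chain of cells to which Lemma 5.1 applies. Here and below, constants may also depend on $\kappa,\lambda,\delta,\ell_*$ and $\Gamma$.

**LEMMA 5.3.** (a) *Let $I_j$ be a cell of $X$ and $I'_{j'}$ a cell of $X'$, both as in Lemma 5.1. Suppose that $I'_{j'}$ lies to the right of $I_j$, at a distance $G\ge C(\ell_j+\ell'_{j'}+1)$. There is a configuration that agrees with $X$ up to the right end of $I_j$ and with $X'$ from the left end of $I'_{j'}$. Its new cells are slack, and on the interval in between its value of $\mathcal E$ is at most*

$$C\big(\mathcal E_j+\mathcal E'_{j'}+\log_+(1/\ell_j)+\log_+(1/\ell'_{j'})+G\big).$$

(b) *In the limit problem, let $\mathcal E(r)=O(r)$ for $X$, and let $X^\circ$ be a periodic configuration. For all large $r$, there is a local modification of $X$ that agrees with $X$ outside a union of cells $J$ with $B_r\subset J\subset B_{2r}$. It agrees with $X^\circ$ on $J$, except on two end intervals whose lengths and values of $\mathcal E$ are bounded independently of $r$.*

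PROOF. (a) Keep the knots of $X$ up to $t_{j+m}$ and its coefficients up to $\theta_j$. Keep the knots and coefficients of $X'$ from index $j'-m+1$ on. Set all other coefficients to zero.

It remains to fill the gap with knots. Starting from the last retained cell on either side, of length $\ell$, insert

$$p=\max\big(1,\lceil2|\log(\ell_*/\ell)|/\log M\rceil\big)$$

cells whose lengths pass geometrically from $\ell$ to $\ell_*$. Their common ratio lies in $[M^{-1/2},M^{1/2}]$, and it is bounded away from $1$ if $p\ge2$. Their total length is therefore at most $C(\ell+1)$. Divide the rest of the gap into equal cells of length in $[\ell_*,M^{1/2}\ell_*]$, which is possible by the assumption on $G$. All the inserted cells are slack. The bound follows from (11) by summing the geometric series.

(b) By (11), $\ell_j\le C\mathcal E_j^{1/(2m+1)}$. A cell with $\mathcal E_j>L$ or $\ell_j<1/L$ thus has $\ell_j\le CL^{-2m/(2m+1)}\mathcal E_j$. For a large fixed $L$, such cells cover at most half of $(r,2r)$. The cells containing $r$ and $2r$ have length $o(r)$. So $(r,2r)$ contains a cell with $\mathcal E_j\le L$ and $\ell_j\ge1/L$, and the same holds for $(-2r,-r)$. Use part (a) to join these two cells to $X^\circ$ across gaps of bounded length. □

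**LEMMA 5.4.** *Suppose that the noise satisfies $\mathcal N(R,\Gamma)$. There are constants $\eta>0$, $C$ and $R_1\ge R$, not depending on $r_0$, such that every minimal configuration with $\mathcal E(r_0)\le\eta r_0^{2m+1}$ satisfies*

$$\mathcal E(r)\le Cr+r^{2m+2}/r_0,\qquad R_1\le r\le r_0.$$

PROOF. Suppose that $\mathcal E(r)\le\eta r^{2m+1}$ for some $r\in[R_1,r_0]$, where $\eta\le1$ is small and $R_1$ is large. Apply (13) to the part of a cell that lies in $B_{2r}$. This shows that every cell meeting $B_r$ has length at most $\eta'r$, where $\eta'=C\eta^{1/(2m+1)}$. In particular, Lemma 5.1 applies to these cells.

At most $r^{2m+1}$ cells meet $B_r$, so those shorter than $r^{-2m}/8$ have total length at most $r/8$. If $\eta'\le1/16$, at least $1/(4\eta')$ cells contained in $(r/2,r)$ have length at least $r^{-2m}/8$. One of them has $\mathcal E_j\le4\eta'\mathcal E(r)$. Choose such a cell in $(-r,-r/2)$ as well, and let $J$ be the interval between the two.

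Lemma 5.3(a), with $X'=X$, gives a local modification whose value of $\mathcal E$ on $J$ is at most $C\eta'\mathcal E(r)+Cr$. By minimality and (16),

$$\mathcal E(r/2)\le\mathcal E(J)\le C\eta'\mathcal E(r)+Cr.$$

Fix $\eta$ so small that this reads

$$\mathcal E(r/2)\le2^{-(2m+2)}\mathcal E(r)+Cr.\tag{17}$$

For $R_1$ large, (17) implies $\mathcal E(r/2)\le\eta(r/2)^{2m+1}$. We may therefore iterate (17) downward from $r_0$. This gives $\mathcal E(r)\le Cr+(r/r_0)^{2m+2}\mathcal E(r_0)$, as required. □

We say that a sequence of local problems *converges to the limit problem with path $w$* if $r_0\to\infty$, $\lambda'\to\lambda$ and $\delta'\to\delta$, while $g^{(m)}$, the distribution function of $\nu$ and the noise converge locally uniformly to $1$, $u$ and the continuous path $w$. Distribution functions are normalized to vanish at $0$.

We write $X_n\to X$ if, after renumbering, $t_j^n\to t_j$ and $\theta_j^n\to\theta_j$ for every $j$. By (10), the errors then converge uniformly on compact sets that avoid the knots of $X$, and on all compact sets if $m\ge2$. They also converge in $C^1$ on each rescaled cell. Integration by parts gives

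$$H(X_n;J)\to H_w(X;J)\qquad\text{if the endpoints of }J\text{ are not knots of }X.\tag{18}$$

**LEMMA 5.5.** *Let local problems converge to the limit problem with path $w$, and let their noises satisfy $\mathcal N(R,\Gamma)$ with fixed $R$ and $\Gamma$. Let $X_n$ be minimal, with $\mathcal E(r_0)\le\eta r_0^{2m+1}$. Then every subsequence of $X_n$ has a further subsequence that converges to a ground state for $w$.*

PROOF. Fix $r\ge R_1$. By Lemma 5.4, $\mathcal E(r)\le Cr$ for large $n$. This bounds the number of cells that meet $B_r$ and, by (11), their lengths. Since these cells cover $B_r$, the ratio condition bounds their lengths from below. By (11) again, the coefficients are bounded. A diagonal argument gives a limit $X$, which is a configuration with $\mathcal E(r)=O(r)$.

Let $X'$ be a local modification of $X$, with junction knots $t_a<t_b$. Define $X_n'$ to have the knots $t_j^n$ for $j\le a$ and $j\ge b$, and the knots of $X'$ in between. Give it the coefficients of $X'$ at the new knots and at the finitely many other places where $X'$ differs from $X$. Elsewhere give it those of $X_n$.

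Among the new cells, only the first and the last have lengths depending on $n$, and these are slack in $X'$. Also $\delta'=\delta$ or $\delta'\to0$. So for large $n$, $X_n'$ is a local modification of $X_n$, and $X'_n\to X'$. By (18), the minimality inequality passes to the limit. □

We turn to uniqueness in the limit problem. Let $X^*$ have knots $(j+\frac12)\ell_*$ and coefficients $\theta_j=(-1)^jA$, where $A$ will be chosen large. Its error $e^*$ is bounded and has period $2\ell_*$. Put $w^*(u)=\int_0^ue^*$.

A sequence $(\tau_i)_{i\in\mathbb Z}$ with $\tau_i\to\pm\infty$ as $i\to\pm\infty$ is an *anchoring sequence* for $w$ if

$$w(\tau_i+\cdot)-w(\tau_i)\to w^*\quad\text{locally uniformly as }|i|\to\infty.$$

A configuration is *anchored* if its translates by $-\tau_i$ converge to $X^*$ as $|i|\to\infty$. Write $J_i=[\tau_{-i},\tau_i)$.

**LEMMA 5.6.** *If $X$ is an anchored ground state for $w$ and $X'$ is any anchored configuration, then*

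$$\liminf_{i\to\infty}\big\{H_w(X';J_i)-H_w(X;J_i)\big\}\ge0.$$

PROOF. Let $X^i$ take its knots, with their coefficients, from $X'$ in $J_i$ and from $X$ outside $J_i$. The cells near $\tau_{\pm i}$ have lengths tending to $\ell_*>\delta$. So for large $i$, $X^i$ is a local modification of $X$.

Beyond distance $(2m+1)\ell_*$ from $\tau_{\pm i}$, it agrees with $X'$ inside $J_i$ and with $X$ outside. Consider the four intervals of length $(2m+1)\ell_*$ adjacent to $\tau_{\pm i}$. On each of them, (18) shows that the energies of $X$, $X'$ and $X^i$ tend to the same limit, namely the energy of $X^*$ under $w^*$. Replacing $X$ by $X^i$ therefore changes the energy by $H_w(X';J_i)-H_w(X;J_i)+o(1)$. This change is nonnegative. □

**LEMMA 5.7.** *If $A$ is large enough, every ground state for $w^*$ equals $X^*$.*

PROOF. Let $U_j=[j\ell_*,(j+1)\ell_*)$, and let $X$ be a ground state for $w^*$ with $n_j$ knots in $U_j$. Completing the square gives

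$$\Xi_j:=H_{w^*}(X;U_j)-H_{w^*}(X^*;U_j)=\int_{U_j}(s-s^*)^2+\lambda(n_j-1).$$

At the center of $U_j$, the $(m-1)$th derivative of $s^*$ has a jump of size at least $C^{-1}A-C$. Choose $A$ so that the squared $L_2(U_j)$ distance from $s^*$ to the polynomials of degree less than $m$ is at least $2\lambda$. Then $\Xi_j\ge0$, and $\Xi_j\ge\lambda$ unless $n_j=1$.

Compare $X$ with the modification in Lemma 5.3(b), taking $X^\circ=X^*$. The energy of this modification on $J$ exceeds that of $X^*$ by a bounded amount. The energy of $X$ on $J$ exceeds that of $X^*$ by at least $\sum_{U_j\subset J}\Xi_j-2\lambda$. Hence $\sum_j\Xi_j<\infty$.

It follows that $n_j=1$ for large $|j|$, and that $\int_{U_j}(s-s^*)^2\to0$. The knot in $U_j$ must approach the center. Otherwise, along a subsequence, $s$ would be a polynomial on a neighborhood of the center of fixed length, and the integral would stay away from zero. By (10) and the norm equivalence in Lemma 5.1, the coefficients then approach those of $X^*$.

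Thus $X$ is anchored for $\tau_i=2i\ell_*$. Lemma 5.6 with $X'=X^*$ gives $\sum_j\Xi_j\le0$. So $s=s^*$ and every $n_j=1$, which means $X=X^*$. □

For a smooth function $\varphi$ with compact support, write $\Phi(u)=\int_0^u\varphi$. An anchoring sequence for $w$ is also one for $w+\Phi$.

**LEMMA 5.8.** *Almost every Brownian path $w$ has an anchoring sequence such that, for every such $\varphi$, every ground state for $w+\Phi$ is anchored.*

PROOF. Let $\mathcal D$ be the set of paths that satisfy (14) for all $r\ge R$. By Lemma 5.2, we can fix $R$ so that $P(W\in\mathcal D)>0$.

Let $L$ be a positive integer, and let $W',W''$ be independent Brownian motions. By separability, with positive probability both lie in $\mathcal D$ and differ by at most $1/L$ on $[-L,L]$. For each chain, $(\sum Z(I_j)^2)^{1/2}$ is a seminorm in the path. On this event, the Brownian motion $(W'-W'')/\sqrt2$ is therefore bounded by $1/L$ on $[-L,L]$ and satisfies (14) with the right side doubled.

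Add to it the path with derivative $e^*1_{[-L,L]}$. A path with derivative $\psi$ has $Z(I)^2\le\int_I\psi^2$. By the Cameron–Martin theorem, the following event has positive probability:

$$\sup_{[-L,L]}|W-w^*|\le\frac1L,\qquad\sum Z(I_j)^2\le4C_0k+\Gamma_0r\ \text{ for all chains in }B_r,\ r\ge R.\tag{19}$$

Here $\Gamma_0=4+4\sup(e^*)^2$. Neither $R$ nor $\Gamma_0$ depends on $L$.

By the ergodic theorem, almost surely for each $L$ there are integers $\tau_L>L$ and $\tau_{-L}<-L$ at which the recentered path satisfies (19). These form an anchoring sequence. The recentered versions of $w+\Phi$ converge to $w^*$, and they satisfy $\mathcal N(R,\Gamma)$ with $\Gamma=2\Gamma_0+2\int\varphi^2$.

Let $X$ be a ground state for $w+\Phi$. Each of its translates satisfies $\mathcal E(r_0)\le\eta r_0^{2m+1}$ for all sufficiently large $r_0$. Lemmas 5.5 and 5.7 now show that the translates by $-\tau_i$ converge to $X^*$. □

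**LEMMA 5.9.** *Almost surely $W$ has at most one ground state, and $s^{(m-1)}$ jumps at each of its knots.*

PROOF. Number the knots so that $t_0\le0<t_1$. Configurations then form a Borel subset of $\mathbb R^{\mathbb Z}\times\mathbb R^{\mathbb Z}$. The argument of Lemma 5.5 shows that condition 1 in the definition of a ground state is closed in $(X,w)$. Condition 2 is Borel. The exceptional sets of paths below are thus analytic, hence universally measurable [Kechris (1995)].

We use the following principle. Let $\mathcal B$ be such a set, and suppose that for almost every $w$ the set $\{a\in\mathbb R:w+a\Phi\in\mathcal B\}$ is countable. By Fubini's theorem, $P(W+a\Phi\in\mathcal B)=0$ for some $a$. By the Cameron–Martin theorem, $P(W\in\mathcal B)=0$.

Fix $\varphi$ and a path $w$ as in Lemma 5.8. Let $a<a'$, and let $X$ and $X'$ be ground states for $w+a\Phi$ and $w+a'\Phi$, with errors $e$ and $\tilde e$. Put

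$$\Delta_i=H_w(X';J_i)-H_w(X;J_i),\qquad\Pi=\int(\tilde e-e)\varphi.$$

Applying Lemma 5.6 to each of the two paths gives

$$2a\Pi\le\liminf\Delta_i\le\limsup\Delta_i\le2a'\Pi.\tag{20}$$

Hence $\Pi\ge0$. The sets of values of $\int e\varphi$ over the ground states for $w+a\Phi$ are therefore ordered in $a$, and only countably many can contain two points. Apply the principle to a countable family of $\varphi$ that separates locally integrable functions. It shows that almost surely all ground states for $W$ have the same spline $s$.

It remains to exclude knots at which $s^{(m-1)}$ does not jump. Let $\chi$ be a smooth function that is positive on an open interval with rational endpoints and zero elsewhere, and take $\varphi=\chi^{(m)}$. Let $\mathcal B$ be the set of paths that have a ground state with the following property: it has exactly one knot $t_j$ in the support of $\chi$, this knot satisfies $\chi(t_j)>0$, and $s^{(m-1)}$ does not jump there. For such a ground state, $\int s\varphi=0$.

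Suppose that $w+a\Phi$ and $w+a'\Phi$ both lie in $\mathcal B$, with corresponding ground states $X$ and $X'$. Then $\Pi=0$, so $\Delta_i\to0$ by (20). Let $X_b$ be $X$ with $bN_j$ added to its spline. It is anchored, so Lemma 5.6 and $\Delta_i\to0$ give, for every real $b$ and all large $i$,

$$H_{w+a\Phi}(X_b;J_i)\ge H_{w+a\Phi}(X;J_i),\qquad H_{w+a'\Phi}(X_b;J_i)\ge H_{w+a'\Phi}(X;J_i).$$

We used here that both differences are independent of $i$ for large $i$. They are quadratics in $b$ that vanish at $b=0$, so both linear coefficients must be zero. But these coefficients differ by $2(a'-a)\int N_j\varphi$. This is a nonzero multiple of $\chi(t_j)$, because $N_j^{(m-1)}$ jumps at $t_j$.

The contradiction shows that at most one $a$ has $w+a\Phi\in\mathcal B$. Apply the principle with one $\chi$ for each rational interval. Almost surely every knot of every ground state carries a jump, so $s$ determines the knots. □

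We return to the regression problem. For $\underline t\in\mathcal T_n$, extend the knots beyond $[0,1]$ by repeating the end spacings, and use the normalized B-splines $\ell_j^{-1/2}N_j$. By (6) and the norm equivalence in Lemma 5.1, their Gram matrix with respect to $Q_n$ has its eigenvalues in $[C^{-1},C]$ for large $n$, uniformly over $\mathcal T_n$. This constant may depend on $q$.

In particular, for $m\ge2$, RSS is continuous on the compact set of admissible sequences with $k$ knots. For $m=1$ it takes finitely many values. So (3) has a minimizer, and we take any measurable choice.

**LEMMA 5.10.** *Under (C1)–(C3), $\hat\sigma^2\to_p\sigma^2$ and $\sum_i(\hat f(x_i)-f(x_i))^2=o_p(n)$. Moreover, $\hat{\underline t}$ minimizes $\mathrm{RSS}(\underline t)+\lambda_n\sigma^2k$ over $\mathcal T_n$, for a random $\lambda_n\to_p2d$.*

PROOF. Let $P_{\underline t}$ be the hat matrix. Its range lies in a space of piecewise polynomial vectors of dimension at most $m/\delta_n$, and at most $(n+1)^{1/\delta_n}$ such spaces occur. A union bound and the sub-Gaussian tail bound for projections give

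$$\sup_{\mathcal T_n}\|P_{\underline t}\varepsilon\|^2=O_p(\delta_n^{-1}\log n)=o_p(n).$$

Since $k\le1/\delta_n=o(n)$, it follows that, uniformly over $\mathcal T_n$,

$$\mathrm{GCV}(\underline t)=\sigma^2+n^{-1}\|(I-P_{\underline t})f\|^2+o_p(1).$$

By Riemann integrability, a large fixed number of equally spaced knots makes the upper limit of the middle term arbitrarily small. The first two assertions follow.

Put $\psi(k)=\{1-(m+dk)/n\}^2$, and let $\hat k$ be the selected number of knots. By the convexity of $\psi$,

$$\mathrm{RSS}(\underline t)\ge n\hat\sigma^2\psi(k)\ge\mathrm{RSS}(\hat{\underline t})+n\hat\sigma^2\psi'(\hat k)(k-\hat k).$$

The last assertion holds with $\lambda_n=-n\hat\sigma^2\psi'(\hat k)/\sigma^2$, which tends to $2d$ in probability. □

**PROOF OF THEOREMS 2.1 AND 3.1.** Let $b_n=f^{(m)}(x)h^m$, so that $b_n^2=\sigma^2/(nq(x)h)$. Put $u_i=(x_i-x)/h$ and $g_n(u)=f(x+hu)/b_n$. Let $\nu_n$ give mass $b_n^2/\sigma^2$ to each $u_i$, and let $w_n$ give mass $b_n\varepsilon_i/\sigma^2$ to $u_i$.

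For a spline $S$ on $[0,1]$, set $e(u)=S(x+hu)/b_n-g_n(u)$. Then

$$\sigma^{-2}\sum_i(y_i-S(x_i))^2=\sigma^{-2}\sum_i\varepsilon_i^2+\int e^2\,d\nu_n-2\int e\,dw_n.$$

Let $r_0$ be the largest power of $2$ below $\rho/h$, for a small fixed $\rho>0$. By (C2) and (C3), condition (9) holds for large $n$ with $\delta'=\delta_n/h$. By Lemma 5.10, with probability tending to one we have a local problem with $\lambda'=\lambda_n$, in which the rescaled estimator $X_n$ is minimal. Since $r_0^{2m+1}$ has exact order $n$, the same lemma gives

$$\eta_n:=\mathcal E(r_0)/r_0^{2m+1}\to_p0.$$

Locally uniformly, $g_n^{(m)}\to1$ and the distribution function of $\nu_n$ tends to $u$. By Donsker's theorem, $w_n$ converges in distribution to $W$. Let $R_n$ be the smallest power of $2$ such that (14) holds for all $r\in[R_n,r_0]$. By Lemma 5.2, the sequence $R_n$ is tight.

Every subsequence has a further subsequence along which $(w_n,R_n,\lambda_n,\eta_n,\hat\sigma^2)$ converges in distribution. By the extended Skorokhod coupling [Kallenberg (2002), Corollary 6.12], we may assume that it converges almost surely, with the $X_n$ defined on the same space. Then $R_n$ is eventually constant. By Lemma 5.5, $X_n$ is almost surely relatively compact, and its limit points are ground states for $W$.

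Apply this first to the model with $f(z)=z^m/m!$, $x=1/2$, equally spaced design points, standard normal errors and $d=\lambda/2$. Take $\delta_n=n^{-1/2}$ if $\delta=0$, and $\delta_n=\delta n^{-1/(2m+1)}$ otherwise. This shows that a ground state exists almost surely. It is unique by Lemma 5.9.

The ground state is a measurable function of $W$, because its graph is Borel. Uniqueness makes it commute with translations, so it is stationary and ergodic. In particular, a fixed point is almost surely not a knot. By Lemma 5.8, the cell lengths come arbitrarily close to $\ell_*$, and $\ell_*$ can be any rational number exceeding $\delta$. This proves Theorem 2.1.

In the general model, uniqueness now gives $X_n\to X$ almost surely, where $X$ is the ground state for $W$. This proves the convergence of the knots and of the error process.

Let $\tilde{\mathbf N}$ be the vector of normalized B-splines on the rescaled knots, and let $G_n$ be their Gram matrix with respect to $\nu_n$. Then

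$$\mathrm{se}(x)^2=(\hat\sigma^2/\sigma^2)\,b_n^2\,V_n(0),\qquad V_n(u)=\tilde{\mathbf N}(u)'G_n^{-1}\tilde{\mathbf N}(u).\tag{21}$$

Likewise $V(u)=\tilde{\mathbf N}(u)'G^{-1}\tilde{\mathbf N}(u)$, where $G$ is the bi-infinite Gram matrix of $X$ with respect to Lebesgue measure.

All these matrices are banded, with spectra in a fixed interval $[C^{-1},C]$, and $G_n\to G$ entrywise. The series

$$G_n^{-1}=C^{-1}\sum_{p\ge0}(I-G_n/C)^p$$

converges geometrically, uniformly in $n$. Each entry of each term is a polynomial in finitely many entries of $G_n$. Therefore $G_n^{-1}\to G^{-1}$ entrywise, and $V_n(0)\to V(0)\in(0,\infty)$. The limit of $T_n(x)$ follows from (21).

At distinct points the rescaled noises converge jointly to independent Brownian motions. Applying the argument jointly gives the last assertion. □

**PROOF OF THEOREM 4.1.** On each cell, $e^2$ is a polynomial of degree exactly $2m$, and $V$ is a polynomial of degree at most $2m-2$. The equation $e(u)^2=z^2V(u)$ thus has finitely many solutions in each cell. By stationarity and Fubini's theorem, $P(|T|=z)=0$. So the distribution function $F_\delta$ of $|T|$ is continuous, and the coverage in part (a) follows from Theorem 3.1.

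For the uniformity, it suffices to consider sequences $f_n\to f$ in $C^m[0,1]$ with $f^{(m)}(x)\ne0$. Define $h$ and $b_n$ from $f_n$. Then $g_n^{(m)}\to1$ locally uniformly, (9) holds for a fixed $\rho$, and Lemma 5.10 remains valid. The proof of Theorem 3.1 applies unchanged.

For part (b), let $\delta_i\to\delta>0$ and put $a_i=\delta_i/\delta$. In the ground state with minimal spacing $\delta_i$, divide the knots by $a_i$ and replace $e(u)$ by $a_i^{1/2}e(a_iu)$. This does not change $T$. The result is a minimal configuration with minimal spacing $\delta$, with $g^{(m)}=a_i^{m+1/2}$, and with a Brownian noise that we may take to be the same for all $i$.

By Lemmas 5.2, 5.5 and 5.9, these configurations converge almost surely to the ground state with parameter $\delta$. Their variance functions converge at $0$, as in the preceding proof. Hence $F_{\delta_i}\to F_\delta$, and the convergence is uniform because $F_\delta$ is continuous.

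Consequently $F_\delta(c_\alpha(\hat\delta))\to_p1-\alpha$. Since $F_\delta(|T_n(x)|)$ converges in distribution to the uniform law, the coverage tends to $1-\alpha$. The assertion about $\mathrm{se}(x)$ follows from (21). □

**PROOF OF THEOREM 4.2.** In this proof, $C$ depends only on $m$ and $M$, and $C_0$ is taken with $\kappa=1$. Put $L=\lambda^{1/(2m+1)}\ge1$. Let $X^\circ$ have knots $L\mathbb Z$ and all $\theta_j=0$. By (11), $\int e^2\le C\lambda$ on each of its cells.

Let $X'$ be the modification of the ground state $X$ given by Lemma 5.3(b), and let $k$ be the number of cells of $X$ in $J$. By (12) and (14), almost surely for large $r$,

$$\tfrac12\lambda k-Cr\le H_W(X;J)\le H_W(X';J)\le C\lambda r/L+Cr+O(1).$$

Since $\lambda\ge L$, the upper density of knots is at most $C/L$. For any $a>0$, the cells shorter than $aL$ therefore cover a fraction at most $Ca$ of the line.

On a cell of length $\ell$ we have $V\le C/\ell$. Since $e$ has leading coefficient $-1/m!$, the set where $|e|\le y$ has measure at most $Cy^{1/m}$. The fraction of the cell on which $|e|\le z\sqrt V$ is thus at most $C(z^2/\ell^{2m+1})^{1/(2m)}$. By the ergodic theorem,

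$$P(|T|\le z)\le Ca+C\Big(\frac{z^2}{a^{2m+1}\lambda}\Big)^{1/(2m)}.$$

Take $a=(z^2/\lambda)^{1/(4m+1)}$, recall that $\lambda=2d$, and apply Theorem 3.1. □
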